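\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sampling constraints in average far from equilibrium:\\
The example of Lennard-Jones systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maillet and Stoltz proposed to enforce a constraint in the canonical ensemble by letting its
expectation drive the temperature. They proved convergence for the overdamped dynamics, a smooth
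potential, a bounded observable, initial data near equilibrium and a small feedback gain. We prove
exponential convergence for both the Langevin and the overdamped dynamics, with Lennard-Jones
singularities and unbounded observables such as the Hugoniot observable. The initial law may be
arbitrarily far from equilibrium if the gain is small compared with the inverse of one of its
moments, and the rate is exact to first order in the gain. For an arbitrary gain we give a
stability criterion, which shows that large gains can destroy convergence. Finally, a self-tuned
gain yields exponential convergence without any smallness condition.
\end{abstract}

In many molecular simulations the temperature is an unknown, determined by the requirement that
some observable have zero canonical average. The states reached behind a shock wave are defined in
this way. Maillet and Stoltz~\cite{MS} solve this problem in a single run, by lowering the
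temperature of the thermostat when the expectation of the observable is positive and raising it
when the expectation is negative. Their computations use Langevin dynamics, a Lennard-Jones
potential, an unbounded observable and a compressed lattice as initial state. Each of these four
features lies outside their convergence theorem. We prove a theorem for the nonlinear process which
allows all four at once, and we then examine the remaining restriction, namely that the feedback be
slow.

Section~\ref{sec:setting} describes the model and the earlier results. Our theorems are stated in
Section~\ref{sec:results}, the main one being Theorem~\ref{thm:global}. They are applied to
Hugoniot and energy constraints in Section~\ref{sec:examples}. The proofs are gathered in
Section~\ref{sec:proofs}.

\section{Mathematical setting of the problem}
\label{sec:setting}

The system consists of $N$ particles in the periodic box
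$\cD=L_1\mathbb{T}\times L_2\mathbb{T}\times L_3\mathbb{T}$, where $\mathbb{T}=\R/\mathbb{Z}$. The
positions are $q\in\cM=\cD^N$, the momenta are $p\in\R^{3N}$, and the mass matrix $M$ is diagonal
and positive. Units are such that $k_{\rm B}=1$.

\begin{assumption}
\label{ass:V}
The potential is $V(q)=V_0(q)+\sum_{i<j}v(q_i-q_j)$ with $V_0\in\mathrm{C}^2(\cM)$. Either $v=0$
(the smooth case), or $N\geq2$, $v\in\mathrm{C}^2(\cD\setminus\{0\})$ and there are
$\varepsilon>0$ and $n>2$ such that
\[
\nabla^l\left(v(z)-\varepsilon|z|^{-n}\right)=o\left(|z|^{-n-l}\right)
\quad\text{as }z\to0,\qquad l=0,1,2
\]
(the singular case).
\end{assumption}

A periodized or smoothly truncated Lennard-Jones interaction corresponds to $n=12$. In the singular
case $V=+\infty$ when two particles coincide. We add a constant to $V$ so that $V\geq1$.

\subsection{Sampling at a prescribed temperature}

Given a positive function $T(t)$ and a standard Brownian motion $W_t$, we consider either the
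Langevin dynamics with friction $\xi>0$,
\begin{equation}
\label{eq:L}
dq_t=M^{-1}p_t\,dt,\qquad
dp_t=-\nabla V(q_t)\,dt-\xi M^{-1}p_t\,dt+\sqrt{2\xi T(t)}\,dW_t,
\end{equation}
or the overdamped dynamics
\begin{equation}
\label{eq:O}
dq_t=-\nabla V(q_t)\,dt+\sqrt{2T(t)}\,dW_t.
\end{equation}
We set $x=(q,p)$ and $H=V+\frac12p\cdot M^{-1}p$ for~\eqref{eq:L}, and $x=q$ and $H=V$
for~\eqref{eq:O}. Unless one dynamics is specified, every statement applies to both. The state
space is $\Omega=\{H<\infty\}$, and $P^T_{s,t}$ is the transition kernel from time $s$ to time $t$.
For a signed measure $\nu$ we write $\nu(\varphi)=\int\varphi\,d\nu$ and
$\|\nu\|_l=\int H^l\,d|\nu|$. The canonical measure and its derivative in temperature are
\[
\pi_T(dx)=Z_T^{-1}\rme^{-H(x)/T}\,dx,\qquad
\pi'_T=\frac{H-\pi_T(H)}{T^2}\,\pi_T .
\]
The map $T\mapsto\pi_T$ is smooth for each norm $\|\cdot\|_l$, and $\pi_T'$ has total mass zero.

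\subsection{Constraints in average and temperature feedback}

Given an observable $A$, the aim is to find $T^*$ such that $F(T)=\pi_T(A)$ vanishes at $T^*$, and
to sample $\pi_{T^*}$.

\begin{assumption}
\label{ass:A}
The observable is continuous on $\Omega$, and $|A|\leq CH^k$ for some $C>0$ and $k\geq1$. For the
Langevin dynamics, $A$ is moreover $\mathrm{C}^1$ in $p$, with $|\nabla_pA|\leq CH^k$.
\end{assumption}

\begin{assumption}
\label{ass:F}
The function $F$ has exactly one zero $T^*$ in an interval $I=[T_-,T_+]\subset(0,\infty)$. This
zero is interior, and $\alpha=F'(T^*)>0$.
\end{assumption}

Since $F$ is smooth, Assumption~\ref{ass:F} is equivalent to \cite[Assumption~1]{MS}. From now on
$\|\cdot\|=\|\cdot\|_k$. A probability measure $\psi^0$ on $\Omega$ is called \emph{admissible} if
$\|\psi^0\|_{k+2}<\infty$. Every Dirac mass is admissible. The dynamics of~\cite{MS}
couples~\eqref{eq:L} or~\eqref{eq:O} with
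\begin{equation}
\label{eq:feedback}
T'(t)=-\gamma\,\psi_t(A),\qquad T(0)=T^0,
\end{equation}
where $\psi_t=\psi^0P^T_{0,t}$ is the law of $x_t$. We call $\gamma>0$ the gain. The distance to
the stationary state is measured by
\[
d(t)=|T(t)-T^*|+\|\psi_t-\pi_{T^*}\|.
\]

\subsection{Previous convergence results}

\subsubsection{Entropy estimates}

Theorems~2 and~3 of~\cite{MS} concern the overdamped dynamics with $V\in\mathrm{C}^2(\cM)$,
$A\in\mathrm{C}^3(\cM)$ and an initial density in $\mathrm{H}^2(\cM)$. Let $\mathcal{E}(t)$ be the
sum of $\frac12(T(t)-T^*)^2$ and of the relative (or $\mathrm{L}^2$) entropy of $\psi_t$ with
respect to $\pi_{T(t)}$. Suppose that $\mathcal{E}(0)$ is below a threshold, which is at most
$\frac12\min_\pm(T_\pm-T^*)^2$, and that $\gamma$ is small. Then
$\mathcal{E}(t)\leq\mathcal{E}(0)\rme^{-\kappa t}$ for some $\kappa>0$. The proof uses ellipticity
and the finiteness of $\|V\|_\infty$ and $\|A\|_\infty$. We know of no later improvement for this
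dynamics.

The closest algorithms are the primal-dual Langevin methods of~\cite{LTL,CKK}. There the feedback
acts on a multiplier in the drift of an overdamped dynamics, and the analysis rests on convexity or
on logarithmic Sobolev inequalities.

\subsubsection{Related techniques}

At a constant temperature, the ergodicity of Langevin dynamics with singular potentials is
established in~\cite{CG,HeM,LM,CHSG}. Like~\cite{HeM,LM}, we correct the Hamiltonian by a term
linear in $p$. We also use the proof of Harris' theorem given by Hairer and Mattingly~\cite{HM}.

In control theory, \eqref{eq:feedback} is an integral controller. That such a controller regulates
a stable system when the gain is low is a classical principle~\cite{Davison,DL,SP}. The idea of
tuning a low gain from the accumulated error can be found in~\cite{LT}, and that of weighting the
error exponentially in~\cite{IO}, in both cases for linear systems. Cormier~\cite{Cormier} derived
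the local stability of McKean--Vlasov equilibria from the zeros of a Laplace transform, through a
Volterra equation (see~\cite{Zhang} for instability), and Theorem~\ref{thm:local} follows this
approach. His results assume a Lipschitz drift and a constant nondegenerate noise. In our case the
drift is singular, the noise may be degenerate, and the feedback multiplies the second order part
of the generator.

\section{Convergence of the nonequilibrium dynamics}
\label{sec:results}

Assumptions~\ref{ass:V}, \ref{ass:A} and~\ref{ass:F} are in force throughout this section.

\subsection{General properties}

Besides~\eqref{eq:feedback}, we study a variant in which the gain tunes itself:
\begin{equation}
\label{eq:adaptive}
T'(t)=-\gamma\,\frac{(T(t)-T_-)(T_+-T(t))}{S(t)}\,\psi_t(A),\qquad
S'(t)=\rme^{t/S(t)^2}\,|\psi_t(A)|,\qquad S(0)=1.
\end{equation}
By a solution we mean a positive $\mathrm{C}^1$ function $T$, or a pair $(T,S)$ of such functions,
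which satisfies the feedback equation with $T(0)=T^0$ and $\psi_t=\psi^0P^T_{0,t}$.

\begin{theorem}
\label{thm:existence}
For all $\gamma>0$, $T^0>0$ and admissible $\psi^0$, each of the equations~\eqref{eq:feedback}
and~\eqref{eq:adaptive} has a unique maximal solution. It is global if $T$ stays in a compact
subset of $(0,\infty)$.
\end{theorem}

The convergence proofs rely on the following estimate, which takes the place of the entropy
dissipation used in~\cite{MS}. It does not require the temperature to vary slowly.

\begin{proposition}
\label{prop:mixing}
Let $J\subset(0,\infty)$ be a compact interval. There are $C,\lambda>0$ such that, for every Borel
function $T:[0,\infty)\to J$ and every signed measure $\nu$ of total mass zero,
\begin{equation}
\label{eq:mixing}
\|\nu P^T_{s,t}\|\leq C\rme^{-\lambda(t-s)}\|\nu\|,\qquad 0\leq s\leq t.
\end{equation}
If $T$ is $\mathrm{C}^1$, $\psi^0$ is admissible and $\psi_t=\psi^0P^T_{0,t}$, then
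\begin{equation}
\label{eq:duhamel}
\psi_t-\pi_{T(t)}=(\psi^0-\pi_{T(0)})P^T_{0,t}-\int_0^tT'(s)\,\pi'_{T(s)}P^T_{s,t}\,ds .
\end{equation}
\end{proposition}

In~\eqref{eq:duhamel} the derivative in temperature falls on the explicit measure $\pi_T$. For this
reason no gradient estimate on the singular hypoelliptic dynamics is needed.

\subsection{Convergence results for initial conditions far from the fixed point}

Let $\Phi_\tau$ be the flow of the adiabatic equation $dT/d\tau=-F(T)$.

\begin{theorem}
\label{thm:global}
There exist $C,\gamma_0>0$, with $C\gamma_0\leq1/2$, such that the following holds. Let $T^0\in I$,
let $\psi^0$ be any admissible law, and assume that
\begin{equation}
\label{eq:small}
\gamma\,\psi^0(H^k)\leq\gamma_0 .
\end{equation}
Then the solution of~\eqref{eq:feedback} is global and, for all $t\geq0$,
\begin{align}
d(t)&\leq C\,d(0)\,\rme^{-\alpha\gamma(1-C\gamma)t},\label{eq:rate}\\
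|T(t)-\Phi_{\gamma t}(T^0)|&\leq C\gamma\,\psi^0(H^k).\label{eq:adiabatic}
\end{align}
The rate is optimal up to $O(\gamma^2)$: if $\psi^0=\pi_{T^0}$, then
\begin{equation}
\label{eq:lower}
|T(t)-T^*|\geq C^{-1}|T^0-T^*|\,\rme^{-\alpha\gamma(1+C\gamma)t}.
\end{equation}
\end{theorem}

\begin{remark}[The smooth overdamped case]
In the setting of~\cite{MS} the function $H=V$ is bounded. Every probability measure is then
admissible, and a single bound on $\gamma$ ensures~\eqref{eq:small} for all of them. Exponential
decay of the entropies is recovered as well. Indeed, after a deterministic change of
time, \eqref{eq:O} is a Brownian motion with bounded drift, so $P^T_{t-1,t}$ has a uniformly
bounded density by the Gaussian upper bound of~\cite{Aronson}. Moreover, $P^T_{s,t}$ multiplies the
supremum norm of a density by at most $\exp((t-s)\|\Delta V\|_\infty)$. Using~\eqref{eq:duhamel}
between the times $t-1$ and $t$, together with $|T'|\leq Cd$, we get
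\[
\left\|\psi_t/\pi_{T(t)}-1\right\|_\infty\leq C\sup_{t-1\leq s\leq t}d(s),\qquad t\geq1.
\]
Both spatial entropies are bounded by the square of the left-hand side. Hence
$\mathcal{E}(t)\leq C\,d(0)^2\,\rme^{-2\alpha\gamma(1-C\gamma)t}$ for $t\geq1$, even when
$\mathcal{E}(0)=+\infty$.
\end{remark}

\begin{remark}[Dependence on the initial law]
The moment in~\eqref{eq:small} cannot be dispensed with. Take the Langevin dynamics and $A=H-E$,
with $E$ a constant, so that $k=1$. It\^o's formula gives $\frac{d}{dt}\psi_t(H)\geq-b\,\psi_t(H)$
with $b=2\xi\|M^{-1}\|$. The temperature therefore reaches zero by time $1$ whenever
$\gamma\,(\rme^{-b}\psi^0(H)-E)\geq T^0$.
\end{remark}

\subsection{Convergence results for an arbitrary gain}

\subsubsection{Constant gain}

Let $\lambda$ be given by Proposition~\ref{prop:mixing} for $J=I$, and let $P_t^*$ be the
transition semigroup at the constant temperature $T^*$. The equilibrium correlation function
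\[
K(t)=\pi'_{T^*}(P^*_tA)=(T^*)^{-2}\,\mathrm{Cov}\left(H(x_0),A(x_t)\right)
\]
satisfies $K(0)=\alpha$ and $|K(t)|\leq C\rme^{-\lambda t}$. For $\re z>-\lambda$, define
\[
D(z)=z+\gamma\left(\alpha-z\widehat K(z)\right),\qquad
\widehat K(z)=\int_0^\infty\rme^{-zt}K(t)\,dt .
\]

\begin{theorem}
\label{thm:local}
Consider~\eqref{eq:feedback} with any $\gamma>0$ and admissible initial laws.
\begin{enumerate}[(i)]
\item Suppose that $D$ has no zero in $\{\re z\geq0\}$. Then it has none in $\{\re z\geq-\kappa\}$
for some $\kappa\in(0,\lambda)$. For every such $\kappa$ there are $\delta_0,C>0$ such that all
solutions with $d(0)\leq\delta_0$ are global and satisfy $d(t)\leq C\,d(0)\,\rme^{-\kappa t}$.
\item Suppose that $D$ has a zero in $\{\re z>0\}$. Then there is $\delta>0$ such that every
solution starting from $(T^0,\pi_{T^0})$, with $0<|T^0-T^*|<\delta$, reaches $|T(t)-T^*|=\delta$ in
finite time.
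\end{enumerate}
\end{theorem}

\subsubsection{Self-tuned gain}

Case (ii) does occur, as we show in Section~\ref{sec:energy}. An unconditional result therefore
requires a change in the feedback, and~\eqref{eq:adaptive} provides one. This equation uses the
interval $I$, but none of the constants $\alpha$, $\lambda$, $\gamma_0$.

\begin{theorem}
\label{thm:adaptive}
For every $\gamma>0$, every $T^0\in(T_-,T_+)$ and every admissible $\psi^0$, the solution
of~\eqref{eq:adaptive} is global and $S$ is bounded. Moreover $d(t)\leq C\rme^{-\kappa t}$ for some
$C,\kappa>0$ depending on $\gamma$ and on the initial condition.
\end{theorem}

\begin{remark}[Scope of the results]
Our constants depend on $N$ in a way that we do not quantify. Theorem~\ref{thm:local} leaves open
the case where the rightmost zeros of $D$ are purely imaginary. As in~\cite{MS}, the theorems
concern the nonlinear process and not its numerical discretizations.
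\end{remark}

\section{Two test cases}
\label{sec:examples}

\subsection{Hugoniot curves}

Let $V_0$ be constant, and let $v$ be the Lennard-Jones interaction, smoothly truncated at a
distance smaller than half of each side of the box. The unshocked material occupies a box $\cD_0$
at temperature $T_{\rm ref}$, with mean energy $E_0$ and mean pressure $P_0$. After compression to
$\cD=\chi^{1/3}\cD_0$, the Rankine--Hugoniot relation is $\pi_T(A)=0$ with
\[
A=H-E_0-\frac12(P+P_0)(1-\chi)|\cD_0|,\qquad
P=\frac{1}{3|\cD|}\Big(p\cdot M^{-1}p-\sum_{i<j}z_{ij}\cdot\nabla v(z_{ij})\Big).
\]
Here $z_{ij}$ is the shortest representative of $q_i-q_j$. Since
$|z\cdot\nabla v(z)|\leq C|z|^{-12}$, Assumption~\ref{ass:A} holds with $k=1$. The same is true for
uniaxial compressions, where $P$ is replaced by a diagonal entry of the pressure tensor.

Under Assumption~\ref{ass:F}, the Langevin dynamics with the feedback~\eqref{eq:feedback} thus
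converges from any $T^0\in I$ and any state $x^0\in\Omega$, for instance a compressed lattice, as
soon as $\gamma H(x^0)\leq\gamma_0$. With the feedback~\eqref{eq:adaptive} it converges for every
$\gamma$.

Assumption~\ref{ass:F} is a property of the equation of state, and for strong shocks it remains a
hypothesis. For weak shocks it always holds. Indeed, rescale the positions to $\cD_0$ and let
$\chi\to1$. By dominated convergence, $F$ tends in $\mathrm{C}^1_{\rm loc}$ to the function
$\pi_T(H)-E_0$ of the uncompressed system, which vanishes at $T_{\rm ref}$ and has derivative
$T^{-2}\mathrm{Var}_{\pi_T}(H)>0$. Any compact interval $I\subset(0,\infty)$ with $T_{\rm ref}$ in
its interior is therefore suitable when $\chi$ is close to $1$.

\subsection{Energy constraints and large gains}
\label{sec:energy}

If $V$ is not constant and $A=V-\pi_{T^*}(V)$, then $F'(T)=T^{-2}\mathrm{Var}_{\pi_T}(V)>0$, so all
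our assumptions hold. By Theorem~\ref{thm:global} the two dynamics have the same rate to first
order in $\gamma$. At large gains they behave in opposite ways.

\begin{corollary}
\label{cor:gain}
Consider the feedback~\eqref{eq:feedback}, with $V$ not constant.
\begin{enumerate}[(a)]
\item For the overdamped dynamics and $A=V-\pi_{T^*}(V)$, the stationary state is locally
exponentially stable for every $\gamma>0$.
\item For the Langevin dynamics and the same observable, it is unstable for all large $\gamma$.
\item There are trigonometric polynomials $V$ and $A$ satisfying Assumption~\ref{ass:F} for which
the stationary state of the overdamped dynamics is unstable for all large $\gamma$.
\end{enumerate}
\end{corollary}

Stability and instability are meant as in Theorem~\ref{thm:local}. By (c), an upper bound on a
constant gain is necessary in general, even under the hypotheses of~\cite{MS}.

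\section{Proofs of the results}
\label{sec:proofs}

The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Proof of Proposition~\ref{prop:mixing}}

All constants in this proof are uniform over Borel functions $T$ with values in $J$.

\paragraph{A virial inequality on the torus.}
We construct a smooth vector field $G$ on $\cM$ such that
\begin{equation}
\label{eq:virial}
G\cdot\nabla V\geq cV-C .
\end{equation}
In the smooth case take $G=0$. In the singular case let $r(q)=\min_{i<j}|q_i-q_j|$.
Assumption~\ref{ass:V} and $V\geq1$ give $cr^{-n}\leq V\leq Cr^{-n}$ and
\begin{equation}
\label{eq:growth}
|\nabla V|\leq CV^{1+1/n},\qquad|\nabla^2V|\leq CV^{1+2/n}.
\end{equation}
The bounds~\eqref{eq:growth} also hold in the smooth case, say with $n=3$.

For $a=1,2,3$ choose a smooth $L_a$-periodic function $g_a$ with $g_a'(0)=1$ and
$g_a'\geq-1/(2N)$. This is possible, since $g_a'$ can be taken to be a narrow bump minus its mean.
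For $y\in\cD$ set
\[
g(y)=(g_1(y_1),g_2(y_2),g_3(y_3)),\qquad b_q(y)=\sum_{l=1}^Ng(y-q_l),\qquad G_i(q)=-b_q(q_i).
\]
The Jacobian matrix $\nabla b_q(q_i)$ is diagonal. The term $l=i$ contributes the identity, so the
diagonal entries are at least $1-(N-1)/(2N)\geq1/2$. As $z=q_i-q_j\to0$ we have, uniformly in $q$,
\[
G_i-G_j=-\nabla b_q(q_i)z+O(|z|^2),\qquad\nabla v(z)=-n\varepsilon|z|^{-n-2}z+o(|z|^{-n-1}).
\]
Thus $(G_i-G_j)\cdot\nabla v(z)\geq\frac14n\varepsilon|z|^{-n}$ for small $z$, and this product is
bounded away from $z=0$. Summing over the pairs gives~\eqref{eq:virial}.

\paragraph{Moment bounds.}
Let $\cL_T$ be the generator at temperature $T$. For the Langevin dynamics, \eqref{eq:virial} gives
\[
\cL_TH=-\xi|M^{-1}p|^2+\xi T\operatorname{Tr}M^{-1},\qquad
\cL_T(G\cdot p)\leq C|p|^2-cV+C .
\]
For small $\eta>0$, the function $\cW=H+\eta\,G\cdot p$ therefore satisfies $H/2\leq\cW\leq2H$,
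$\cL_T\cW\leq-c\cW+C$ and $|\nabla_p\cW|^2\leq C\cW$. Hence, for every $l\geq1$,
\[
\cL_T\cW^l=l\cW^{l-1}\cL_T\cW+\xi Tl(l-1)\cW^{l-2}|\nabla_p\cW|^2\leq-c_l\cW^l+C_l .
\]
For the overdamped dynamics take $\cW=V$. Then
\[
\cL_TV^l=lV^{l-1}\left[-\left(1-\frac{T(l-1)}{V}\right)|\nabla V|^2+T\Delta V\right].
\]
By~\eqref{eq:virial}, $|\nabla V|\geq cV-C$, while $|\Delta V|\leq CV^{1+2/n}$ with $1+2/n<2$. The
bracket is thus at most $-cV^2$ for large $V$, and again $\cL_T\cW^l\leq-c_l\cW^l+C_l$.

The drifts are locally Lipschitz on $\Omega$, and the sublevel sets of $H$ are compact. It\^o's
formula, stopped at the exit from these sets, shows that the process never leaves $\Omega$ and that
\begin{equation}
\label{eq:moments}
P^T_{s,t}\cW^l\leq\rme^{-c_l(t-s)}\cW^l+C_l,\qquad\text{hence}\qquad P^T_{s,t}H^l\leq C_lH^l .
\end{equation}

\paragraph{Overlap of the transition probabilities.}
We claim that for each compact set $\mathcal{K}\subset\Omega$ there is $\omega>0$ such that
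\begin{equation}
\label{eq:overlap}
\left(P^T_{0,1}(x,\cdot)\wedge P^T_{0,1}(y,\cdot)\right)(\Omega)\geq\omega,
\qquad x,y\in\mathcal{K}.
\end{equation}
Let $\mathbb{P}_x$ be the law of the path on $[0,1]$, and $\Q_x$ the law obtained when the force
$\nabla V$ is removed. Lifted to Euclidean space, the process is Gaussian under $\Q_x$, with bounded
mean. Its covariance at time $t$ lies between $(\min J)\Gamma_t$ and $(\max J)\Gamma_t$, where the
covariance $\Gamma_t$ at unit temperature is positive definite for $t>0$. The following facts
therefore hold uniformly in $x\in\mathcal{K}$ and $T$.
\begin{itemize}
\item The law of $x_1$ dominates $\omega_0\nu_0$, for a fixed probability measure $\nu_0$ and some
$\omega_0>0$.
\item For $0<t_0\leq t\leq1$, the density of $q_t$ on $\cM$ is at most $C(t_0)$.
\item For every $l\geq2$, $\E|q_t-q_s|^l\leq C_l|t-s|^{l/2}$. By Kolmogorov's criterion, the
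$2/5$-H\"older seminorm of $q$ has bounded expectation.
\end{itemize}

Set $\eta=\omega_0/12$. In the singular case we first find $\delta>0$ such that
\begin{equation}
\label{eq:nocollision}
\Q_x\Big(\min_{t\leq1}r(q_t)\leq\delta\Big)\leq2\eta .
\end{equation}
Choose $R$ such that, with probability at least $1-\eta$, the $2/5$-H\"older seminorm of $r(q_t)$
is at most $R$. Let $r_0=\min_{\mathcal{K}}r$, choose $t_0\in(0,1)$ with $Rt_0^{2/5}\leq r_0/2$,
and let $\delta<r_0/2$. On this event, $r(q_t)\leq\delta$ implies $t>t_0$. It also implies that
$r\leq2\delta$ at some point of a fixed grid of $[t_0,1]$ of mesh $(\delta/R)^{5/2}$. By the
density bound, the latter has probability at most $C\delta^{-5/2}\delta^3$, which is less than
$\eta$ for small $\delta$. This proves~\eqref{eq:nocollision}.

Let $\widetilde V\in\mathrm{C}^2(\cM)$ coincide with $V$ on $\{r\geq\delta/2\}$. The corresponding
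path law $\widetilde{\mathbb{P}}_x$ coincides with $\mathbb{P}_x$ on the event
$\{\min_tr(q_t)>\delta\}$. In the smooth case simply take $\widetilde V=V$. The bounded force
$\nabla\widetilde V$ acts in the directions of the noise, so Girsanov's theorem gives a density
$Z=d\widetilde{\mathbb{P}}_x/d\Q_x$ with $\E_{\Q_x}|\ln Z|\leq C$. Consequently
$\Q_x(Z<c_0)\leq\eta$ for some uniform $c_0>0$.

We have found an event $E_x$ with $\Q_x(E_x)\geq1-3\eta$ on which $\mathbb{P}_x\geq c_0\Q_x$.
Therefore $P^T_{0,1}(x,\cdot)\geq c_0(\omega_0\nu_0-e_x)$, where the positive measure
$e_x=\Q_x(E_x^c,\,x_1\in\cdot)$ has mass at most $3\eta$. The two measures in~\eqref{eq:overlap}
both dominate $c_0(\omega_0\nu_0-e_x-e_y)$, which proves the claim with $\omega=c_0\omega_0/2$.

\paragraph{Contraction.}
This step is the argument of~\cite{HM}. Let $P=P^T_{s,s+1}$. By~\eqref{eq:moments},
$P\cW^k\leq a\cW^k+b$ with $a<1$ and $b>0$. Put $R=4b/(1-a)$, take $\omega$
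from~\eqref{eq:overlap} for $\mathcal{K}=\{\cW^k\leq R\}$, and set
\[
\beta=\frac{\omega}{2b},\qquad|\nu|_\beta=\int(1+\beta\cW^k)\,d|\nu|,\qquad
\Sigma=\cW^k(x)+\cW^k(y).
\]
Then
\[
|P(x,\cdot)-P(y,\cdot)|_\beta\leq
\begin{cases}
2-2\omega+\beta(a\Sigma+2b)=2-\omega+a\beta\Sigma&\text{if }\Sigma\leq R,\\[2pt]
2+\beta(a\Sigma+2b)\leq2+\frac{1+a}{2}\beta\Sigma&\text{if }\Sigma>R.
\end{cases}
\]
Both bounds are at most $\bar a\,(2+\beta\Sigma)$, where
\[
\bar a=\max\left\{1-\frac\omega2,\ a,\ \frac{2+(1+a)\beta R/2}{2+\beta R}\right\}<1 .
\]
If $\nu=\nu^+-\nu^-$ has mass zero, integration against $\nu^+(dx)\nu^-(dy)/\nu^+(\Omega)$ gives
$|\nu P|_\beta\leq\bar a|\nu|_\beta$. The norm $|\cdot|_\beta$ is equivalent to $\|\cdot\|$ and
depends neither on $s$ nor on $T$. Iterating, and using~\eqref{eq:moments} on the last fractional
time interval, we obtain~\eqref{eq:mixing}.

\paragraph{Continuity with respect to the temperature.}
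Suppose that $T_j\to T$ locally uniformly and $t_j\to t$. If $\varphi$ is continuous and bounded by
a multiple of a power of $H$, then
\begin{equation}
\label{eq:continuity}
P^{T_j}_{0,t_j}\varphi(x)\longrightarrow P^T_{0,t}\varphi(x),\qquad x\in\Omega .
\end{equation}
To see this, drive all the equations by the same Brownian motion. The processes
$\int_0^\cdot\sqrt{T_j}\,dW$ converge locally uniformly in probability. The noise is additive, and
the drift is Lipschitz near the limiting path, which is compact in $\Omega$ on bounded time
intervals. By Gronwall's lemma the paths converge in the same sense. Uniform integrability follows
from~\eqref{eq:moments}.

\paragraph{Reversibility.}
Let $\mathcal{R}(q,p)=(q,-p)$ for~\eqref{eq:L} and $\mathcal{R}q=q$ for~\eqref{eq:O}. If $T$ is
constant and $x_0$ has law $\pi_T$, then
\begin{equation}
\label{eq:reversible}
(x_0,x_t)\quad\text{and}\quad(\mathcal{R}x_t,\mathcal{R}x_0)\quad\text{have the same law.}
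\end{equation}
In particular $\pi_T$ is invariant. This is classical for potentials without
singularities~\cite[Section~2.2]{LRS}. In the singular case, apply it to $\phi_R(V)$, where
$\phi_R$ is smooth, nondecreasing, equal to the identity on $[1,R]$ and constant on $[R+1,\infty)$.
As $R\to\infty$ the canonical measures converge in total variation. The two dynamics coincide until
$V$ reaches $R$, and this time tends to infinity. Hence~\eqref{eq:reversible} passes to the limit.

\paragraph{Proof of the identity~\eqref{eq:duhamel}.}
Let $s_i=it/j$, and let $T_j=T(s_i)$ on $[s_i,s_{i+1})$. By invariance,
$\pi_{T(s_i)}P^{T_j}_{s_i,t}=\pi_{T(s_i)}P^{T_j}_{s_{i+1},t}$. For continuous $\varphi$ with
$|\varphi|\leq H^k$, a telescoping sum therefore gives
\[
\pi_{T(t)}(\varphi)-\pi_{T(0)}\big(P^{T_j}_{0,t}\varphi\big)
=\sum_{i=0}^{j-1}\int_{s_i}^{s_{i+1}}T'(s)\,\pi'_{T(s)}\big(P^{T_j}_{s_{i+1},t}\varphi\big)\,ds .
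\]
Let $j\to\infty$. We apply~\eqref{eq:continuity} after a shift of the time origin, and
use~\eqref{eq:moments} for domination. The limit is
$\pi_{T(t)}-\pi_{T(0)}P^T_{0,t}=\int_0^tT'(s)\pi'_{T(s)}P^T_{s,t}\,ds$, which
is~\eqref{eq:duhamel}.

\subsection{Proof of Theorem~\ref{thm:existence}}

Both feedback equations have the form $U'=\Xi(U,\psi_t(A))$, with $U=T$ or $U=(T,S,t)$. The
function $\Xi$ is locally Lipschitz where $T$ and $S$ are positive.

\paragraph{Existence.}
As in~\cite{MS}, we use Schauder's theorem. On a small closed ball of $\mathrm{C}^0([0,\tau])$
centered at the constant function $U(0)$, consider the map
\[
U\longmapsto U(0)+\int_0^\cdot\Xi\left(U(s),\psi^0(P^T_{0,s}A)\right)ds .
\]
By~\eqref{eq:moments} the integrand is bounded independently of $U$ and $\tau$. For small $\tau$
the map thus sends the ball into a uniformly Lipschitz subset of itself.
By~\eqref{eq:continuity} and dominated convergence, the integrand is continuous in $s$ and the map
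is continuous. There is therefore a fixed point, and it is $\mathrm{C}^1$.

Suppose that $T$ stays in a compact subset of $(0,\infty)$ on a bounded interval $[0,\tau)$. Then
$\psi_t(A)$ is bounded, and $0\leq S'\leq C\rme^t$ in the case of~\eqref{eq:adaptive}. So $U$ has a
limit at $\tau$. Since $\psi_\tau$ is admissible by~\eqref{eq:moments}, the solution can be
continued.

\paragraph{Reduction to a constant noise.}
Path laws at different temperatures are mutually singular, so we rescale before comparing them.
For~\eqref{eq:L} set
\[
\theta=T^{1/3},\qquad\sigma(t)=\int_0^t\theta(s)\,ds,\qquad\widetilde p=p/\theta .
\]
We regard all quantities as functions of $\sigma$, and denote $d/d\sigma$ by a dot. Since
$T\theta^{-2}\,dt=d\sigma$, the process $Y=(q,\widetilde p)$ solves
\[
dq=M^{-1}\widetilde p\,d\sigma,\qquad
d\widetilde p=-\left(\frac{\nabla V(q)}{\theta^2}+\frac{\xi}{\theta}M^{-1}\widetilde p
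+\frac{\dot\theta}{\theta}\,\widetilde p\right)d\sigma+\sqrt{2\xi}\,d\widetilde W_\sigma
\]
for a standard Brownian motion $\widetilde W$. For~\eqref{eq:O} take $\theta=T$ and $Y=q$, which
gives $dq=-\theta^{-1}\nabla V\,d\sigma+\sqrt2\,d\widetilde W_\sigma$. In both cases the temperature
now enters only through a drift in the directions of the noise. The feedback equation becomes
\begin{equation}
\label{eq:rescaled}
\dot U=\theta^{-1}\,\Xi(U,e),\qquad e(\sigma)=\E\,A(q_\sigma,\theta(\sigma)\widetilde p_\sigma),
\end{equation}
where the second argument of $A$ is absent in the overdamped case.

\paragraph{Uniqueness.}
Let $U_1,U_2$ be two solutions on $[0,\tau]$ with the same data. Write each in its own clock, and
set $\Delta=|U_1-U_2|+|\dot U_1-\dot U_2|$ on the common range of $\sigma$. The processes $Y^1,Y^2$
have the same initial law. By~\eqref{eq:growth} their drifts differ by at most $C\Delta H^{3/2}$.

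Condition on the initial state $x$, and stop both processes when $H$ reaches $R$. By Girsanov's
theorem and~\eqref{eq:moments}, the relative entropy of the stopped laws up to time $\sigma$ is at
most $CH(x)^3\int_0^\sigma\Delta^2$. By lower semicontinuity as $R\to\infty$, the same bound holds
for the relative entropy $\mathrm{Ent}(\mu_1|\mu_2)$ of the laws of $Y^1_\sigma$ and $Y^2_\sigma$.
The Cauchy--Schwarz inequality and the bound
$\int(\sqrt{d\mu_1}-\sqrt{d\mu_2})^2\leq\mathrm{Ent}(\mu_1|\mu_2)$ give, for $|\varphi|\leq CH^k$,
\[
|\mu_1(\varphi)-\mu_2(\varphi)|
\leq\sqrt{2\left(\mu_1(\varphi^2)+\mu_2(\varphi^2)\right)\mathrm{Ent}(\mu_1|\mu_2)}
\leq CH(x)^{k+3/2}\left(\int_0^\sigma\Delta^2\right)^{1/2}.
\]
Take $\varphi(q,\widetilde p)=A(q,\theta_1(\sigma)\widetilde p)$ and integrate against the
admissible law $\psi^0$. By Assumption~\ref{ass:A},
$|A(q,\theta_1\widetilde p)-A(q,\theta_2\widetilde p)|\leq C|U_1-U_2|H^{k+1/2}$. Since
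$|U_1-U_2|\leq\int_0^\sigma\Delta$, we obtain $|e_1-e_2|^2\leq C\int_0^\sigma\Delta^2$.
Equation~\eqref{eq:rescaled} now yields $\Delta(\sigma)^2\leq C\int_0^\sigma\Delta^2$, so
$\Delta=0$. The physical times $t=\int_0^\sigma\theta^{-1}$ then agree too, and the solutions
coincide on $[0,\tau]$.

\subsection{Proof of Theorem~\ref{thm:global}}

\paragraph{Reduction to two scalar quantities.}
Consider a solution of either feedback equation, written as $T'=-g(t)\psi_t(A)$, with values in a
compact interval $J\subset(0,\infty)$ on $[0,t_*)$. Set
\[
f(t)=F(T(t)),\qquad
m(t)=\rme^{-\lambda t}\|\psi^0-\pi_{T^0}\|+\int_0^t\rme^{-\lambda(t-s)}|T'(s)|\,ds .
\]
By Proposition~\ref{prop:mixing} there is $B>0$, independent of the solution, such that
\begin{equation}
\label{eq:m}
\|\psi_t-\pi_{T(t)}\|\leq Bm,\qquad|\psi_t(A)-f|\leq Bm,\qquad m'=-\lambda m+|T'| .
\end{equation}
If $m(0)=f(0)=0$, the solution is stationary by uniqueness. We exclude this trivial case.

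\begin{lemma}
\label{lem:cone}
Assume that $0<g\leq\bar g$ on $[t_0,t_*)$, where $\bar g\leq\lambda/(8B+4\max_J|F'|)$. Let $t_1$
be the first time in $[t_0,t_*)$ at which $2Bm\leq|f|$, with $t_1=t_*$ if there is none.
\begin{enumerate}[(a)]
\item On $[t_0,t_1)$ we have $|f|\leq2Bm$, $|\psi_t(A)|\leq3Bm$ and
$m(t)\leq m(t_0)\rme^{-\lambda(t-t_0)/2}$.
\item On $[t_1,t_*)$ we have $f\neq0$, $2Bm\leq|f|$ and $\psi_t(A)=(1+w)f$, where
\[
|w(t)|\leq\min\left\{\frac12,\ \frac12\rme^{-\lambda(t-t_1)/2}+\frac{4B\bar g}{\lambda}\right\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Before $t_1$, \eqref{eq:m} gives $|\psi_t(A)|\leq3Bm$ and
$m'\leq-(\lambda-3B\bar g)m\leq-\lambda m/2$. This proves (a).

Suppose that $t_1<t_*$. If $f(t_1)=0$, then $m(t_1)=0$. This forces $m(0)=0$ and $T$ constant on
$[0,t_1]$, which is the excluded case. So $\rho=m/|f|$ is defined at $t_1$, and
$\rho(t_1)\leq1/(2B)$. Consider the maximal interval starting at $t_1$ on which $f\neq0$ and
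$\rho<1/B$. On it, $|T'|\leq2\bar g|f|$ and $|f'|\leq\lambda|f|/2$, so that
$\rho'\leq-\lambda\rho/2+2\bar g$. Hence
\[
|f(t)|\geq|f(t_1)|\rme^{-\lambda(t-t_1)/2},\qquad
\rho(t)\leq\frac{\rme^{-\lambda(t-t_1)/2}}{2B}
+\frac{4\bar g}{\lambda}\left(1-\rme^{-\lambda(t-t_1)/2}\right)\leq\frac1{2B}.
\]
The maximal interval is therefore $[t_1,t_*)$, and (b) follows from $|w|\leq B\rho$.
\end{proof}

\paragraph{The adiabatic flow.}
Choose $\delta>0$ such that $J=[T_--2\delta,T_++2\delta]$ lies in $(0,\infty)$ and contains no zero
of $F$ other than $T^*$. On $J$, the ratio $F(T)/(T-T^*)$ lies between two positive constants and
equals $\alpha+O(|T-T^*|)$. Thus $|\Phi_\tau(T)-T^*|\leq C\rme^{-c\tau}$, and then
$\partial_\tau\ln|\Phi_\tau(T)-T^*|=-\alpha+O(\rme^{-c\tau})$. Integration gives
\begin{equation}
\label{eq:flow}
c\,\rme^{-\alpha\tau}|T-T^*|\leq|\Phi_\tau(T)-T^*|\leq C\rme^{-\alpha\tau}|T-T^*|,
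\qquad T\in J,\ \tau\geq0.
\end{equation}
In particular $\partial_T\Phi_\tau(T)=F(\Phi_\tau(T))/F(T)$ is uniformly bounded.

\paragraph{Global existence.}
Let $t_*$ be the exit time of $T$ from the interior of $J$. Since $\|\psi^0\|=\psi^0(H^k)\geq1$, we
have $\gamma\leq\gamma_0$ and $m(0)\leq C\|\psi^0\|$. For small $\gamma_0$, Lemma~\ref{lem:cone}
applies with $t_0=0$ and $\bar g=\gamma$. By (a) and~\eqref{eq:small},
\[
\int_0^{t_1}|T'|\leq\frac{6B\gamma\,m(0)}{\lambda}\leq C\gamma_0\leq\delta .
\]
By (b), after $t_1$ the temperature moves monotonically towards $T^*$ without reaching it. Hence
$t_*=\infty$, the solution is global by Theorem~\ref{thm:existence}, and
$\int_0^\infty|T'|\leq\delta+|J|$.

\paragraph{Rate of convergence.}
By~\eqref{eq:m} and the smoothness of $T\mapsto\pi_T$, we have $d\leq C(|f|+m)$ and
$|f(0)|+m(0)\leq Cd(0)$. Together with (a), this gives
\begin{equation}
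\label{eq:layer}
|f(t)|+m(t)\leq C\,d(0)\,\rme^{-\lambda t/2},\qquad0\leq t\leq t_1 .
\end{equation}
For $t\geq t_1$, part (b) shows that $T'=-\gamma(1+w)F(T)$. Therefore
\[
T(t)=\Phi_{\gamma\tau(t)}(T(t_1)),\qquad\tau(t)=\int_{t_1}^t(1+w),\qquad
|\tau(t)-(t-t_1)|\leq\frac1\lambda+\frac{4B\gamma}{\lambda}(t-t_1).
\]
Using $2Bm\leq|f|$ and~\eqref{eq:flow}, we get
\[
d(t)\leq C|T(t)-T^*|\leq C|f(t_1)|\,\rme^{-\alpha\gamma(1-4B\gamma/\lambda)(t-t_1)} .
\]
With~\eqref{eq:layer}, this proves~\eqref{eq:rate} provided $\alpha\gamma_0\leq\lambda/2$. If
$\psi^0=\pi_{T^0}$, then $m(0)=0$ and $t_1=0$, and~\eqref{eq:lower} follows from the lower bound
in~\eqref{eq:flow}.

\paragraph{Distance to the adiabatic solution.}
Since $\partial_\tau\Phi_\tau(T)=-F(T)\,\partial_T\Phi_\tau(T)$,
\[
\frac{d}{ds}\Phi_{\gamma(t-s)}(T(s))
=-\gamma\,\partial_T\Phi_{\gamma(t-s)}(T(s))\,\big(\psi_s(A)-f(s)\big).
\]
Integrating over $[0,t]$ and using~\eqref{eq:m}, we find
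\[
|T(t)-\Phi_{\gamma t}(T^0)|\leq C\gamma\int_0^\infty m
=\frac{C\gamma}{\lambda}\left(m(0)+\int_0^\infty|T'|\right)\leq C\gamma\|\psi^0\| .
\]
This is~\eqref{eq:adiabatic}. It remains to decrease $\gamma_0$ so that $C\gamma_0\leq1/2$.

\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph{A perturbed Volterra equation.}
Here constants may depend on $\gamma$. Set $y=T-T^*$, $u_0=\psi^0-\pi_{T^0}$ and
$K_T(t,s)=\pi'_{T(s)}(P^T_{s,t}A)$. As long as $T\in I$, inserting~\eqref{eq:duhamel}
in~\eqref{eq:feedback} gives
\begin{equation}
\label{eq:volterra}
y'(t)+\gamma\alpha y(t)-\gamma\int_0^tK(t-s)y'(s)\,ds=h(t),
\end{equation}
where
\[
\frac{h(t)}{\gamma}=\alpha y(t)-F(T(t))-u_0(P^T_{0,t}A)
+\int_0^t\big(K_T(t,s)-K(t-s)\big)y'(s)\,ds .
\]

Fix $\lambda'\in(0,\lambda)$, with $\lambda'>\kappa$ in case (i). For each $\eta>0$ there is
$\delta>0$ such that $|y|\leq\delta$ on $[0,t]$ implies $T\in I$ and
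\[
|\alpha y-F(T)|\leq\eta|y|,\qquad|K_T(t,s)-K(t-s)|\leq\eta\,\rme^{-\lambda'(t-s)} .
\]
For large $t-s$, the second bound follows from~\eqref{eq:mixing}. For bounded $t-s$, consider
sequences $T_j\to T^*$ uniformly and $t_j-s_j\to\tau$. Then $K_{T_j}(t_j,s_j)$ and $K(t_j-s_j)$
both tend to $K(\tau)$, by~\eqref{eq:continuity} and dominated convergence. This gives the required
uniformity.

Write $[u]_{\sigma,\tau}^2=\int_0^\tau\rme^{-2\sigma t}u(t)^2\,dt$. If $\sigma>-\lambda'$ and
$|y|\leq\delta$ on $[0,\tau)$, Young's convolution inequality gives
\begin{equation}
\label{eq:h}
[h]_{\sigma,\tau}\leq C\|u_0\|+C\eta\left([y]_{\sigma,\tau}+[y']_{\sigma,\tau}\right),
\end{equation}
with $C$ independent of $\eta$ and $\tau\leq\infty$. The Laplace transform of~\eqref{eq:volterra},
where it is defined, reads
\begin{equation}
\label{eq:laplace}
D\,\widehat y=(1-\gamma\widehat K)\,y(0)+\widehat h,\qquad
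D\,\widehat{y'}=z\widehat h-\gamma\alpha\,y(0).
\end{equation}
By the Riemann--Lebesgue lemma, $D(z)/z\to1$ at infinity in each half-plane $\{\re z\geq\sigma\}$
with $\sigma>-\lambda$. Such a half-plane contains finitely many zeros, which gives the existence
of $\kappa$ in (i). Moreover $|D(z)|\geq c(1+|z|)$ on any such half-plane, or vertical line, which
contains no zero.

\paragraph{Stability.}
Let $\tau<\infty$ be such that $|y|\leq\delta$ on $[0,\tau]$. Replace $h$ by
$h\mathbf{1}_{[0,\tau]}$ in~\eqref{eq:volterra}. This is a linear Volterra equation for $y'$ with
bounded kernel. Its unique solution grows at most exponentially and agrees with the original one on
$[0,\tau]$. By~\eqref{eq:laplace}, the transforms of this solution and of its derivative extend to
$\{\re z\geq-\kappa\}$, where they are bounded by $C|y(0)|/(1+|z|)+C|\widehat h(z)|$. The
Paley--Wiener and Plancherel theorems give
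\begin{equation}
\label{eq:y}
[y]_{\sigma,\tau}+[y']_{\sigma,\tau}\leq C\left(|y(0)|+[h]_{\sigma,\tau}\right)
\end{equation}
for $\sigma=-\kappa$. For small $\eta$, \eqref{eq:h} and~\eqref{eq:y} imply
$[y]_{-\kappa,\tau}+[y']_{-\kappa,\tau}\leq Cd(0)$. Integrating $(\rme^{2\kappa t}y^2)'$, and
applying the Cauchy--Schwarz inequality in the definition of $m$, we obtain
\[
|y(t)|+m(t)\leq C\,d(0)\,\rme^{-\kappa t},\qquad t\leq\tau,
\]
with $C$ independent of $\tau$. If $d(0)$ is small, $|y|$ never reaches $\delta$. The solution is
then global, and (i) follows from~\eqref{eq:m}.

\paragraph{Instability.}
Let $D(z_0)=0$ with $\re z_0>0$. Choose $\sigma\in(0,\re z_0)$ such that the line $\re z=\sigma$
contains no zero. Suppose that $u_0=0$ and that $|y|<\delta$ at all times. The solution is global,
and $y'$ is bounded by~\eqref{eq:moments}. Hence~\eqref{eq:laplace} holds for $\re z>0$, and
Plancherel's theorem on the chosen line gives~\eqref{eq:y} with $\tau=\infty$. For small $\eta$,
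combining this with~\eqref{eq:h} gives $[h]_{\sigma,\infty}\leq C\eta|y(0)|$. The second identity
in~\eqref{eq:laplace}, evaluated at $z_0$, yields
\[
\gamma\alpha|y(0)|=|z_0|\,|\widehat h(z_0)|\leq C[h]_{\sigma,\infty}\leq C\eta|y(0)| .
\]
If $\eta$ was chosen with $C\eta<\gamma\alpha$, then $y(0)=0$. This proves (ii).

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\paragraph{Global existence.}
While $T\in I$, the bounds~\eqref{eq:moments} and $S\geq1$ give $|T'|\leq C(T-T_-)(T_+-T)$. The
temperature therefore never reaches $T_\pm$, and the solution is global. We use~\eqref{eq:m} with
$J=I$ and $g=\gamma(T-T_-)(T_+-T)/S$.

\paragraph{Boundedness of $S$.}
The function $S$ is nondecreasing. Suppose that $S(t)\to\infty$. Then the solution is not
stationary and $g\to0$, so Lemma~\ref{lem:cone} applies for some large $t_0$. Set
$\Lambda(t)=\int_0^tS^{-1}$, so that $t/S(t)\leq\Lambda(t)\leq t$. We claim that
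\[
|\psi_t(A)|\leq C\rme^{-c_1\Lambda(t)}
\]
for some $c_1>0$. If $t_1=\infty$, this follows from part (a) of the lemma. Otherwise part (b)
shows that $T(t)$ stays between $T(t_1)$ and $T^*$ for $t\geq t_1$, so that $g\geq c/S$. It then
gives $\frac{d}{dt}|T-T^*|\leq-c_1\Lambda'|T-T^*|$ and $|\psi_t(A)|\leq C|T-T^*|$, which proves the
claim.

For large $t$ we have $t/S^2\leq\Lambda/S\leq c_1\Lambda/2$, and therefore
\[
(\ln S)'=\Lambda'\,\rme^{t/S^2}|\psi_t(A)|\leq C\Lambda'\,\rme^{-c_1\Lambda/2}.
\]
The right-hand side is integrable, which contradicts $S\to\infty$. So $S$ has a finite limit
$S_\infty$.

\paragraph{Exponential convergence.}
Let $\kappa=\min(\lambda,S_\infty^{-2})$. The equation for $S$ gives
$\int_0^\infty\rme^{\kappa t}|\psi_t(A)|\,dt\leq S_\infty$, so $\rme^{\kappa t}T'(t)$ is
integrable. Hence $T$ has a limit $T^\infty\in I$, and $|T(t)-T^\infty|+m(t)\leq C\rme^{-\kappa t}$.
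By~\eqref{eq:m}, $\psi_t(A)\to F(T^\infty)$. This limit is zero because $\psi_t(A)$ is integrable.
Thus $T^\infty=T^*$ and $d(t)\leq C\rme^{-\kappa t}$.

\subsection{Proof of Corollary~\ref{cor:gain}}

We write $T=T^*$, $\pi=\pi_{T^*}$ and $\cL=\cL_{T^*}$. Expectations refer to the stationary process.

\paragraph{Proof of (a).}
By~\eqref{eq:reversible} and the continuity of the paths, $P_t^*$ is a strongly continuous
self-adjoint contraction semigroup on $\mathrm{L}^2(\pi)$. The spectral theorem gives
$K(t)=T^{-2}\pi(A\,P_t^*A)=\int\rme^{-\mu t}\,\varrho(d\mu)$ for a positive measure $\varrho$ of
mass $\alpha$. Because $K(t)\leq C\rme^{-\lambda t}$, this measure is carried by
$[\lambda,\infty)$. Hence
\[
D(z)=z+\gamma\int\frac{\mu}{z+\mu}\,\varrho(d\mu)
\]
has positive real part when $\re z\geq0$, and Theorem~\ref{thm:local}(i) applies.

\paragraph{Zeros of $D$ at large gain.}
Suppose that $K(t)=\alpha-\beta t^j/j!+o(t^j)$ as $t\to0$. Since $K$ is bounded,
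$|K(t)-\alpha|\leq Ct^j$ for all $t$. With $R=\gamma^{1/(j+1)}$, dominated convergence gives
\[
\frac{D(R\zeta)}{R}=\zeta+\zeta\int_0^\infty\rme^{-\zeta s}R^j\big(\alpha-K(s/R)\big)\,ds
\ \xrightarrow[\gamma\to\infty]{}\ \zeta+\beta\zeta^{-j},
\]
locally uniformly in $\{\re\zeta>0\}$. The limit has a zero in this half-plane if $j=3$ and
$\beta>0$, namely $\beta^{1/4}\rme^{\mathrm{i}\pi/4}$. It also has one if $j=1$ and $\beta<0$,
namely $\sqrt{-\beta}$. In both cases Hurwitz's theorem shows that Theorem~\ref{thm:local}(ii)
applies for all large $\gamma$.

\paragraph{Proof of (b).}
Put $u=M^{-1}p$ and $Q(p)=|u|^2-T\operatorname{Tr}M^{-1}$, so that $\cL H=-\xi Q$.
By~\eqref{eq:reversible}, $T^2K(t)=\E[A(q_0)H(x_t)]$. It\^o's formula and a second use
of~\eqref{eq:reversible} give
\[
T^2K'(t)=-\xi\,\E[A(q_0)Q(p_t)]=-\xi\,\E[Q(p_0)A(q_t)].
\]
Next,
\[
\cL A=u\cdot\nabla V,\qquad
\cL^2A=u\cdot\nabla^2V\,u-\nabla V\cdot M^{-1}\nabla V-\xi M^{-1}u\cdot\nabla V .
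\]
These functions are continuous and bounded by powers of $H$, so~\eqref{eq:moments} justifies two
further applications of It\^o's formula. Under $\pi$, the components $u_a$ are independent centered
Gaussian variables of variance $T/M_{aa}$, independent of $q$. Hence $\pi(QA)=\pi(Q\cL A)=0$, and
$\E[Q(p_0)A(q_t)]=\frac12t^2\pi(Q\cL^2A)+o(t^2)$ with
\[
\pi(Q\cL^2A)=2T^2\sum_aM_{aa}^{-2}\,\pi(\partial_a^2V)=2T\,\pi\left(|M^{-1}\nabla V|^2\right)>0.
\]
The integration by parts is valid because $\rme^{-V/T}\nabla V$ extends to a $\mathrm{C}^1$
function on $\cM$. We are thus in the case $j=3$, with
$\beta=2\xi T^{-1}\pi(|M^{-1}\nabla V|^2)>0$.

\paragraph{Proof of (c).}
Take $L_1=2\pi$ and $V=2+\cos y$, where $y$ is the first coordinate of $q_1$. The functions $1$,
$V$ and $\cL V=-\sin^2y-T\cos y$ are linearly independent. Their span therefore contains a function
$A$ with $\pi(A)=0$ and $\pi(AV)=\pi(A\cL V)=1$. Then $F'(T)=T^{-2}>0$, so
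Assumption~\ref{ass:F} holds on a small interval. Moreover
$K'(0)=T^{-2}\pi(V\cL A)=T^{-2}\pi(A\cL V)=T^{-2}$. This is the case $j=1$, with $\beta=-T^{-2}<0$.

\end{document}
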